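# A Short Proof of Correctness, Accuracy, and Convergence of a Floating-Point Jacobi Solver under the Jacobi Preconditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobi iteration approximates the solution of a sparse linear system $Ax=b$ by repeated matrix-vector products. Tekriwal, Appel, Kellison, Bindel, and Jeannin proved in Coq that a C implementation, started at zero on inputs satisfying their *Jacobi preconditions*, passes its floating-point residual test within a prescribed number of iterations and does not overflow.

We give a short, self-contained proof of this theorem, with the same iteration bound and with underflow included. One induction shows that the iterates stay in a fixed ball and bounds the distance between consecutive iterates. Convergence and absence of overflow both follow from it. The proof is on paper, not in Coq. Where the published preconditions are misprinted or leave a constant implicit, we state how we read them.

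**Keywords:** Rounding Error Analysis · Numerical Methods · Jacobi Method

## 1 Introduction

Large sparse systems $Ax=b$ are commonly solved by improving an approximate solution until its residual falls below a tolerance $\tau$. For Jacobi iteration on a strictly diagonally dominant matrix, convergence in exact arithmetic takes a few lines to prove, because each step is a contraction. A program must also survive rounding, underflow, and overflow, both in its iterates and in the test that tells it to stop.

Tekriwal *et al.* [13] gave a machine-checked guarantee that covers all of these. Their argument first bounds the distance from the iterates to $A^{-1}b$, assuming no overflow. It then proves convergence and absence of overflow in three cases: $A$ diagonal, $b$ small, and the rest. Finally, it transfers the result through two dense floating-point models to the sparse program.

We work instead with the quantity the program measures, the difference between consecutive iterates. For the starting vector $x_0=0$ and inputs $A,b,\tau,k$ satisfying the Jacobi preconditions (Definition 1 and Remark 1), we prove that:

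- in any binary floating-point format, no iteration overflows;
- from the iterate $x_{k-1}$ on, both the computed residual and the exact residual are below $\tau$;
- the C program, given well-formed inputs and enough memory, stops within $k$ iterations and returns a finite vector whose computed residual is below $\tau$.

The first two statements give Theorem 3 of [13], and the third is its main result, Theorem 5. Section 8 shows that "computed" cannot be replaced by "exact" in the third statement.

**Contributions.** The proof needs no exact solution, no case distinction on $A$ or $b$, and no equivalence between sparse and dense models. It uses three of the eleven size and range inequalities in the original preconditions, and none of the theorems of [13]. The individual tools are classical and are credited in Sect. 9. Our contribution is their arrangement.

## 2 Overview of the Iteration and of the Proof

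Write the $n\times n$ matrix $A$ as $D+N$, where $D$ is its diagonal, assumed nonsingular. The exact Jacobi step is $Tv=D^{-1}(b-Nv)$, and it satisfies

$$b-Av=D(Tv-v). \tag{1}$$

Thus a short step means a small residual. We write $\|\cdot\|$ for the infinity norm of a vector or matrix, and $\|\cdot\|_2$ for the Euclidean norm.

The proof has four steps.

1. Remove the upper limit on the floating-point exponent, so that every iterate is a real vector (Sect. 3).
2. Bound the rounding error of one step, and use it to bound all iterates and step lengths (Sects. 4 and 5).
3. Read off convergence, and observe that the removed limit is never exceeded (Sect. 6).
4. Check that the program's loops compute these iterates (Sect. 7).

## 3 The Floating-Point Model and Its Constants

Fix a binary format with precision $p\ge2$ and maximum exponent $e_{\max}\ge2$. Put

$$\delta=2^{-p},\qquad \epsilon=2^{2-e_{\max}-p},\qquad F_{\max}=2^{e_{\max}}(1-\delta),$$

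$$\lambda=1+\delta,\qquad g_\delta=\lambda^n-1,\qquad g_\epsilon=n\epsilon\lambda^{n-1}.$$

Let $\mathbb F$ consist of the numbers $m2^e$ with integers $|m|<2^p$ and $e\ge3-e_{\max}-p$. It includes the subnormal numbers and has no largest element. We call its elements *floats*, and call a float *finite* if its magnitude is at most $F_{\max}$.

Let $\operatorname{rn}:\mathbb R\to\mathbb F$ be rounding to nearest, with ties to even. This map is monotone and odd, and it fixes $\mathbb F$. We write $\ominus,\otimes,\oslash$ for the rounded operations. An IEEE operation with finite operands and exact result $t$ returns $\operatorname{rn}(t)$ whenever that float is finite. So **a computation in $\mathbb F$ whose values are all finite is also the IEEE computation, and does not overflow.** We identify $+0$ with $-0$, which is harmless because we never divide by zero.

**Lemma 1 (rounding).** *For every real $t$,*

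$$\lambda|\operatorname{rn}(t)-t|\le\delta|t|+\epsilon .$$

*Hence $|\operatorname{rn}(t)|\le\lambda|t|+\epsilon$ and $|t|\le\lambda|\operatorname{rn}(t)|+\epsilon$. If $t$ is a difference of two floats, all three bounds hold without $\epsilon$.*

*Proof.* Let $a=|\operatorname{rn}(t)-t|$. In the subnormal range $|t|<\epsilon/\delta$ we have $a\le\epsilon$ and $a\le|t|$, so $a+\delta a\le\epsilon+\delta|t|$. A difference of floats is a multiple of $2\epsilon$, so in this range it has $a=0$. Outside this range, let $2^m\le|t|<2^{m+1}$. Then $a\le\delta2^m$ and $a\le|t|-2^m$, so $a+\delta a\le\delta|t|$. The other two bounds follow by the triangle inequality. ∎

The *accumulated sum* of reals $t_1,\dots,t_m$ is $S_m$, where $S_0=0$ and $S_l=\operatorname{rn}(S_{l-1}+t_l)$. When the terms are products of floats, this is what a loop of fused multiply-adds computes.

For $v\in\mathbb F^n$, let $q_i$ be the accumulated sum of the products $N_{il}v_l$ in row $i$, taken in any fixed order. Zero terms do not change an accumulated sum, so this covers dense and sparse storage alike. The rounded step $J$ and the computed residual $r$ are defined by

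$$c_i=1\oslash A_{ii},\quad u_i=b_i\ominus q_i,\quad (Jv)_i=c_i\otimes u_i,\quad r(v)_i=A_{ii}\otimes\big((Jv)_i\ominus v_i\big). \tag{2}$$

The *computed squared residual* $s(v)$ is the accumulated sum of the $r(v)_i^2$. The iterates are $x_0=0$ and $x_{j+1}=Jx_j$.

Put $c=\max_i|c_i|$ and, following [13],

$$\hat d=\frac{c+\epsilon}{1-\delta},\qquad R=\hat d\,\|N\|,\qquad X=\frac{\hat d\,\|b\|}{1-R}.$$

Here $X$ is the $x_{\rm bound}$ of [13], and we use it only when $R<1$. Lemma 1 gives $\|D^{-1}\|\le c+\delta\|D^{-1}\|+\epsilon$, so $\|D^{-1}\|\le\hat d$. Therefore

$$\|Tv-Tv'\|\le R\|v-v'\|,\qquad \|Tv\|\le(1-R)X+R\|v\|. \tag{3}$$

Two further constants measure the rounding error of a step:

$$\mu=c(\lambda g_\delta+\delta)+\delta\hat d+\epsilon,\qquad \nu=\lambda c\,g_\epsilon+\epsilon .$$

## 4 Error Bound for Accumulated Sums

**Lemma 2 (accumulation).** *Suppose at most $n$ of the terms $t_l$ are nonzero and $\sum_l|t_l|\le P$. Then every partial sum satisfies*

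$$\lambda\Big|S_l-\sum_{i\le l}t_i\Big|\le g_\delta P+g_\epsilon,\qquad\text{and hence}\qquad |S_l|\le\lambda^nP+g_\epsilon .$$

*Proof.* Discard the zero terms, and let $e_l=\lambda|S_l-\sum_{i\le l}t_i|$. Since $|S_{l-1}+t_l|\le P+e_{l-1}$, Lemma 1 gives $e_l\le\lambda e_{l-1}+\delta P+\epsilon$. As $e_0=0$ and $l\le n$,

$$e_l\le(\delta P+\epsilon)(1+\lambda+\dots+\lambda^{n-1})\le g_\delta P+g_\epsilon.\qquad∎$$

## 5 Jacobi Step Error and the Invariant

**Lemma 3 (one step).** *For $v\in\mathbb F^n$ and $W=\|b\|+\|N\|\|v\|$, we have $\lambda\|Jv-Tv\|\le\mu W+\nu$.*

*Proof.* Fix $i$ and let $w=b_i-(Nv)_i$, so that $|w|\le W$. Because rounding is odd, $u_i$ is the accumulated sum of the terms $-N_{il}v_l$ followed by $b_i$. At most $n$ of these are nonzero, since $N_{ii}=0$, so Lemma 2 applies with $P=W$. Now

$$(Jv)_i-(Tv)_i=\big(\operatorname{rn}(c_iu_i)-c_iu_i\big)+c_i(u_i-w)+(c_i-1/A_{ii})\,w .$$

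By Lemmas 1 and 2, $\lambda$ times its magnitude is at most

$$\big(\delta c(\lambda^nW+g_\epsilon)+\epsilon\big)+c(g_\delta W+g_\epsilon)+(\delta\hat d+\epsilon)W=\mu W+\nu.\qquad∎$$

The preconditions involve an adjusted contraction factor $\hat\rho$ and an additive error $\hat d_{\rm mag}$. All we need to know about them is

$$R+\mu\|N\|\le\hat\rho<1,\qquad \hat d_{\rm mag}\ge\mu(\|b\|+\|N\|X)+\nu . \tag{4}$$

Remark 1 checks this against [13]. Set

$$E=\frac{\hat d_{\rm mag}}{1-\hat\rho}>0,\qquad \eta=\frac{(1-R)E}{\lambda},\qquad h_j=R^jX+\frac{2E}{\lambda},$$

with $0^0=1$. Then $h_{j+1}=Rh_j+2\eta$.

**Theorem 1 (invariant).** *Assume (4) and $x_0=0$. For every $j\ge0$,*

$$\|x_j\|\le X+E,\qquad \|Tx_j-x_j\|\le h_j-\eta, \tag{5}$$

$$\|x_{j+1}-Tx_j\|\le\eta,\qquad \|x_{j+1}-x_j\|\le h_j . \tag{6}$$

*Proof.* For $j=0$, (5) holds because $\|T0\|\le X\le h_0-\eta$. Suppose (5) holds for $j$. Lemma 3 and (4) give

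$$\lambda\|x_{j+1}-Tx_j\|\le\hat d_{\rm mag}+\mu\|N\|E\le(1-\hat\rho)E+(\hat\rho-R)E=\lambda\eta .$$

This is the first half of (6), and the second follows by the triangle inequality. Then (3) gives

$$\|x_{j+1}\|\le(1-R)X+R(X+E)+\eta\le X+E,$$

$$\|Tx_{j+1}-x_{j+1}\|\le\|Tx_{j+1}-Tx_j\|+\eta\le Rh_j+\eta=h_{j+1}-\eta .$$

This is (5) for $j+1$. ∎

## 6 Convergence without Overflow

We list only the clauses of [13, Definition 1] that the proof uses. Omitting the others strengthens the theorem.

**Definition 1 (Jacobi preconditions).** Let $\tau>0$ be a float, let $\tilde\tau^2=\tau\otimes\tau$, and let $k\ge1$ be an integer. We require:

- **(J1)** The entries of $A$ and $b$, the reciprocals $c_i$, and $\tilde\tau^2$ are finite floats.
- **(J2)** The constants $\hat\rho$ and $\hat d_{\rm mag}$ satisfy (4).
- **(J3)** The number $\sigma=\sqrt{(\tilde\tau^2-g_\epsilon)/(n\lambda^n)}$ is real, and for some $\kappa>\lambda\|D\|$,
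$$\lambda\hat\rho^{\,k-1}X+2E\le(\sigma-g_\epsilon)/\kappa .$$
- **(J4)** For every $i$, $\ |b_i|+\lambda^n(2X+E)\sum_l|N_{il}|+g_\epsilon<F_{\max}/\lambda$.
- **(J5)** $(3+\hat\rho)X+2E<F_{\max}/\lambda$.
- **(J6)** $\|D\|\big((3+\hat\rho)X+2E\big)<(v_{\max}-\epsilon)/\lambda^2$.

Here $v_{\max}\le F_{\max}$ is any threshold such that accumulating the squares of $n$ floats of magnitude at most $v_{\max}$ does not overflow. By Lemma 2, it suffices that $n\lambda^nv_{\max}^2+g_\epsilon\le F_{\max}$.

**Theorem 2 (convergence and no overflow).** *Assume the Jacobi preconditions and $x_0=0$. For every $j\ge0$, the computation of $x_{j+1}$ and $s(x_j)$ does not overflow. For every $j\ge k-1$,*

$$s(x_j)<\tilde\tau^2\qquad\text{and}\qquad\|Ax_j-b\|_2<\tau .$$

*Proof.* By (6) and Lemma 1, applied to the subtraction and the multiplication that define $r$,

$$\|r(x_j)\|\le H_j:=\lambda^2\|D\|h_j+\epsilon .$$

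*No overflow.* We follow the operations in (2), using Theorem 1 and $h_j\le X+2E$. By monotonicity, a real of magnitude at most $F_{\max}$ rounds to a finite float.

- By Lemma 2, the partial sums of $q_i$ have magnitude at most $\lambda^n(X+E)\sum_l|N_{il}|+g_\epsilon$. By (J4), they and $u_i$ are finite.
- The entries of $x_{j+1}$ and $x_{j+1}-x_j$ have magnitude at most $X+2E$. By (J5), $x_{j+1}$ and $x_{j+1}\ominus x_j$ are finite.
- By (J6), $H_j<v_{\max}$. So $r(x_j)$ and the partial sums of $s(x_j)$ are finite.

*Convergence.* Let $j\ge k-1$. Since $R\le\hat\rho<1$, (J3) gives $0<\lambda h_j\le(\sigma-g_\epsilon)/\kappa$. Since $\kappa>\lambda\|D\|$ and $\epsilon\le g_\epsilon$, it follows that $H_j<\sigma$. By Lemma 2,

$$s(x_j)\le n\lambda^nH_j^2+g_\epsilon<n\lambda^n\sigma^2+g_\epsilon=\tilde\tau^2 .$$

By (1) and (5), $\|Ax_j-b\|\le\|D\|h_j<\sigma$. Hence

$$\|Ax_j-b\|_2^2<n\sigma^2\le(\tilde\tau^2-\epsilon)/\lambda\le\tau^2,$$

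where the last step is Lemma 1. ∎

**Remark 1 (the published preconditions).** Clauses (J1), (J4), and (J5) are as printed in [13]. The remaining hypotheses correspond as follows.

*Clause (J2).* The requirement $\hat\rho<1$ appears in the text after the published definition. The two constants are specified by a recipe rather than a formula. The proof of [13, Theorem 2] bounds the next error by

$$\|D^{-1}\|\|N\|\,\|x_j-A^{-1}b\|+\alpha\|x_j\|+\beta$$

and collects coefficients, which gives $\rho=\|D^{-1}\|\|N\|+\alpha$ and $d_{\rm mag}=\alpha\|A^{-1}b\|+\beta$. We read $\hat\rho$ and $\hat d_{\rm mag}$ as the computable versions, with $\hat d$ and $X$ replacing $\|D^{-1}\|$ and $\|A^{-1}b\|$. With $W=\|b\|+\|N\|\|x_j\|$, the four rounding terms displayed in that proof are then, coefficient by coefficient, at least

$$c\lambda g_\delta W+\epsilon,\qquad c\delta(W+g_\epsilon),\qquad cg_\epsilon,\qquad(\delta\hat d+\epsilon)W .$$

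These sum to $\mu W+\nu$. So $\alpha\ge\mu\|N\|$ and $\beta\ge\mu\|b\|+\nu$, which gives (4). Larger constants with $\hat\rho<1$ are covered too.

*Clause (J3).* The published condition is

$$k\ge k_{\min}=1+\left\lceil\frac{\ln(\lambda X/\Theta)}{\ln(1/\hat\rho)}\right\rceil,\qquad \Theta=\frac{\sigma-g_\epsilon}{\kappa}-2E,$$

which presupposes that $\sigma$ is real and $\Theta>0$. Removing the logarithms gives (J3). We also use (J3) when $X=0$ or $\hat\rho=0$, where the logarithms are undefined. The printed $\kappa$ is $\lambda^n+\lambda\|D\|$, though the product $\lambda^{n+1}\|D\|$ may be intended. Both exceed $\lambda\|D\|$, so both are covered.

*Clause (J6).* The printed inequality has unbalanced parentheses. We take $|A_{ii}|$ to multiply the whole expression that also appears in (J5). The constant $v_{\max}$ is introduced in [13] as a no-overflow threshold for dot products, and we need it only for sums of squares.

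*The starting vector.* The published preconditions do not mention $x_0$, so we take the default $x_0=0$ of [13, Sect. 2]. No such theorem holds for an unrestricted $x_0$, whose residual may overflow at once.

## 7 Correctness of the C Program

We now turn to `jacobi2` [13, Listings 1.1 and 1.2], which works in double precision. A *valid call* supplies:

- the diagonal of $A$, a well-formed compressed-row representation of $N$, and $b$;
- a separate writable array `x` holding $x_0=0$;
- the threshold $\tilde\tau^2$ and `maxiter` $=k$, with $0<n,k<2^{32}$.

We assume that its one allocation succeeds and that floating-point operations are executed as written.

### 7.1 One Sweep

The row routine, which [13] describes but does not list, starts from zero and applies one fused multiply-add per stored entry of row $i$. In the absence of overflow it therefore returns $q_i$.

For each $i$, the sweep `jacobi2_oneiter` performs the operations (2), adds $r(v)_i^2$ to a running sum by a fused multiply-add, and stores $(Jv)_i$. It writes only to its output array, which is disjoint from its input array $v$. After $i$ rows, the output thus holds the first $i$ entries of $Jv$, and the running sum is the $i$th partial sum of $s(v)$. So the sweep writes $Jv$ and returns $s(v)$.

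### 7.2 The Outer Loop

The function `jacobi2` points `z` at the caller's array and `y` at a new scratch array. Each pass sweeps from `z` into `y`, exchanges the two pointers, and decrements `maxiter`. The loop continues while `s*0==0`, $s\ge\tilde\tau^2$, and `maxiter` is nonzero. On exit, the function copies the array at `y` into the caller's array unless the two coincide, frees the scratch array, and returns $s$.

**Lemma 4 (program).** *Suppose that no computation of $x_{j+1}$ or $s(x_j)$ overflows. Let $j_*$ be the least $j$ such that $s(x_j)<\tilde\tau^2$ or $j=k-1$. A valid call makes $j_*+1$ passes, returns $s(x_{j_*})$, leaves $x_{j_*}$ in* `x`*, and preserves its other inputs.*

*Proof.* Number the passes from $0$. By induction, pass $j$ begins with $x_j$ at `z`, with `y` pointing to the other array, and with `maxiter` $=k-j$. By Sect. 7.1, it ends with $x_{j+1}$ at `z`, $x_j$ at `y`, $s=s(x_j)$, and `maxiter` $=k-j-1$. The test `s*0==0` succeeds because $s$ is finite. So the loop ends exactly after pass $j_*$, and the vector at `y`, which is $x_{j_*}$, is delivered to the caller. No array other than these two is written. ∎

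## 8 The Main Theorem and the Meaning of the Residual

**Theorem 3 (main theorem; Theorem 5 of [13]).** *Let $A,b,\tau,k$ satisfy the Jacobi preconditions in double precision. Under the assumptions of Sect. 7, a valid call of* `jacobi2` *stops within $k$ iterations without overflow. It returns a finite vector $y$ and its computed squared residual $s=s(y)$, with*

$$s<\tilde\tau^2\qquad\text{and}\qquad\sqrt s<\tau .$$

*Proof.* By Theorem 2, nothing overflows and $s(x_{k-1})<\tilde\tau^2$. So Lemma 4 applies, and $s<\tilde\tau^2$ whichever condition ends the loop. If $s\ge\tau^2$, monotonicity would give $s=\operatorname{rn}(s)\ge\tilde\tau^2$. Hence $\sqrt s<\tau$. ∎

This completes the proof. The rest of this section explains how $s$ relates to the exact residual.

**Computed and Exact Residuals.** In [13, Sect. 8], the returned value is written as $s=\|Ay-b\|_2^2$. This must mean the floating-point evaluation $s(y)$, because the exact reading is false. Take

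$$A=\begin{pmatrix}49&1\\0&49\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix},\qquad\tau=1,\qquad k=2 .$$

The published preconditions hold, with $\hat\rho\approx1/49$, $X\approx1/48$, $E<10^{-15}$, and $k_{\min}=2$. Since $2^{58}\equiv23\pmod{49}$, we have $49c_1=1-23\cdot2^{-58}$, which rounds to $1-2^{-53}$. Thus $s(x_0)=1-2^{-52}<1$, and the program returns $y=0$. Its exact residual is $1$, which is not less than $\tau$.

The discrepancy is bounded by rounding terms.

**Proposition 1.** *In the setting of Theorem 3,*

$$\|Ay-b\|_2\le\lambda^2\sqrt{\lambda^ns+g_\epsilon}+\sqrt n\,\big(\lambda\epsilon+\|D\|\eta\big).$$

*Proof.* Let $r=r(y)$. By Lemma 1, the partial sums of $s$ satisfy $S_{l-1}+r_l^2\le\lambda S_l+\epsilon$. Multiplying by $\lambda^{l-1}$ and summing over $l$ gives $\|r\|_2^2\le\lambda^ns+g_\epsilon$. Lemma 1 also gives $|A_{ii}(Jy-y)_i|\le\lambda^2|r_i|+\lambda\epsilon$. Finally, $b-Ay=D(Jy-y)+D(Ty-Jy)$ by (1), and $\|Ty-Jy\|\le\eta$ by (6). The triangle inequality gives the claim. ∎

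## 9 Related Work

**Jacobi Iteration in Floating Point.** The main theorem, the program, and the preconditions are due to Tekriwal *et al.* [13], and we know of no other proof of their theorem. Earlier, Kellison *et al.* [9] verified a rounding error analysis for a small model problem. The classical analysis is by Higham and Knight [6], and Higham [5, Ch. 17] bounds residuals as well as forward errors. That work leaves out underflow and overflow. Lindquist *et al.* [10] give forward error bounds for mixed-precision splittings, also in a relative-error model.

**Perturbed Contractions.** Inexact iteration of a contraction is a classical subject [12]; see Birken [1] for stopping criteria. A recurrence for consecutive differences like ours appears, for example, in Gokavarapu *et al.* [4, Lemma 7.4], where the error of each step is assumed to be bounded. Theorem 1 obtains that bound within the same induction. Excluding overflow by a bounded loop invariant is standard in static analysis [2].

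**Rounding Error Bounds.** In the normal range, Lemma 1 is the known relative error bound $\delta/(1+\delta)$; see Jeannerod and Rump [7]. Its spare factor $\lambda$ is what lets us cover both values of $\kappa$ in Remark 1. Exactness of subnormal differences is also well known [11]. Lemma 2 is the usual summation argument [5], with underflow terms of the form used in LAProof [8]. Rounding with an unbounded exponent and checking the range afterward follows the IEEE definition of overflow and the design of Flocq [3].

## 10 Conclusion and Future Work

Under the Jacobi preconditions, the rounded iteration started at zero stays in a ball of radius $X+E$, and its $j$th step has length at most $R^jX+2E/\lambda$. These two bounds give both the iteration count and the absence of overflow. They hold equally when $A$ is diagonal or $b$ is small, so those inputs need no separate argument.

We have not formalized the proof, and Sect. 7 is an ordinary loop-invariant argument rather than a derivation in a formal semantics of C. A natural next step is to prove Lemmas 1–3 and Theorems 1–2 in Coq and connect them to the existing program verification.
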